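\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\gs}{\sigma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[TAP equations for general variance profiles]{TAP equations for multi-species and sparse Sherrington--Kirkpatrick models up to the zero-field threshold}
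\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the Thouless--Anderson--Palmer (TAP) equations for the multi-species Sherrington--Kirkpatrick model, convex or not, in any external field and for all $\beta$ below the zero-field spectral threshold $\beta_c$. The error is $O(N^{-1/2})$ in every $L^p$, $p<\infty$. Wu obtained this bound for $\beta<\beta_c/2$, and for $\beta<\beta_c/\sqrt8$ in the non-convex case. Our result is a case of a dimension-free theorem for independent symmetric sub-Gaussian couplings whose variance profile has bounded row sums. If the profile is uniformly subcritical, or if all fields are strong enough, the error is at most of the order of the largest standard deviation of a coupling. When every species interacts with itself, $\beta_c$ cannot be raised in a statement that is uniform over site-dependent fields.
\end{abstract}

\maketitle

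\section{Introduction and Main results}

The multi-species Sherrington--Kirkpatrick (MSK) model \cite{BCMT} lets the variance of a coupling depend on the types of the two spins that it joins. If the matrix of variances is indefinite, the remainder in Guerra's interpolation has no sign, and the usual route to overlap concentration beyond very high temperature is closed. If the variances have no block structure, there is not even a finite list of overlaps to control. This paper proves the TAP equations by an argument that uses neither convexity nor blocks. We begin with the models.

\subsection{MSK model and general variance profiles}
Let $I=\{1,\dots,N\}$. For $\gs\in\{-1,1\}^I$ put
\begin{equation}\label{eq:H}
H(\gs)=\sum_{i<j}J_{ij}\gs_i\gs_j+\sum_i h_i\gs_i .
\end{equation}
The fields $h_i$ are real numbers. The couplings $(J_{ij})_{i<j}$ are independent and symmetrically distributed, and we set $J_{ji}=J_{ij}$, $J_{ii}=0$. The matrix $S$ with entries $S_{ij}=\E J_{ij}^2$ is the \emph{variance profile}. Throughout, we assume that for some $K,L\ge1$ and $\eps\in(0,1]$,
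\begin{equation}\label{eq:ass}
\E e^{tJ_{ij}}\le e^{K^2S_{ij}t^2/2}\quad(t\in\mathbb R),\qquad \max_{i,j}S_{ij}\le\eps,\qquad \max_i\sum_jS_{ij}\le L .
\end{equation}
No relation between $\eps$ and $N$ is imposed. We write $\la\cdot\ra$ for the average over independent replicas $\gs^1,\gs^2,\dots$ from the Gibbs measure proportional to $e^H$. We also write $\nu=\E\la\cdot\ra$ and $m_i=\la\gs_i\ra$.

A \emph{weight} is a vector $b\in[0,\eps]^I$ with $\sum_kb_k\le L$. For instance, each row $S_i$ of $S$ is a weight. The overlap with weight $b$ is
\[
R^b_{\ell\ell'}=\sum_kb_k\gs_k^\ell\gs_k^{\ell'} .
\]

In the MSK model, $I$ is partitioned into sets $I_s$ indexed by a fixed finite set $\mathscr S$ of species. The matrix $\Lambda_N=\diag(|I_s|/N)$ converges to $\Lambda=\diag(\lambda_s)$ with all $\lambda_s>0$. For distinct $i\in I_s$ and $j\in I_t$, the coupling $J_{ij}$ is Gaussian with variance $\beta^2\Delta^2_{st}/N$, where $\Delta^2\ne0$ is a symmetric matrix with nonnegative entries. The model is called convex if $\Delta^2$ is positive semi-definite. With $\rho$ the spectral radius, put
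\[
\beta_c=\rho(\Delta^2\Lambda)^{-1/2}.
\]
The limiting free energy was found by Panchenko \cite{Pan} in the convex case. The non-convex case was treated recently by Chen, Issa and Mourrat \cite{CIM} and by Boursier and Mourrat \cite{BM}.

\subsection{TAP equations}
The equations of Thouless, Anderson and Palmer \cite{TAP} express each $m_i$ through the other magnetizations. For the single-species SK model at high temperature, they were proved by Talagrand \cite{Tal}, by Chatterjee \cite{Cha}, and by Adhikari, Brennecke, von Soosten and Yau \cite{ABSY}. Auffinger and Jagannath \cite{AJ} proved a low-temperature version for the pure states of generic models. Talagrand's proof rests on overlap concentration. For one species, replica symmetry is now known up to the de Almeida--Thouless (AT) line \cite{Lop}, and Kusuoka and Nakajima \cite{KN} proved $\nu((R_{12}-q)^2)=O(1/N)$ in the whole open AT region.

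Two earlier works are closest to ours. Wu \cite{Wu}, using the overlap bound of Dey and Wu \cite{DW}, showed that the $2k$-th moment of the TAP error in the MSK model is $O(N^{-k})$. This requires $\beta<\beta_c/2$ in the convex case and $\beta<\beta_c/\sqrt8$ otherwise. Hachem \cite{Hac} adapted \cite{ABSY} to general profiles, with Gaussian couplings, a uniform field and row sums below $\log2$. He obtained a mean square error $O(\eps)$ for the cavity form of the equations and a site-averaged mean square error $O(\eps^{1/2})$ for the overlaps. He applied these to the free energy and to message passing.

\subsection{Main results}
Let $\xi$ be a standard Gaussian variable. The overlaps will concentrate around the solution $q\in[0,1]^I$ of
\begin{equation}\label{eq:q}
q_i=\varphi_i\big((Sq)_i\big)\quad(i\in I),\qquad \varphi_i(x)=\E\tanh^2(h_i+\sqrt x\,\xi).
\end{equation}
Define
\[
a(h)=\sup_{x\in\mathbb R}\frac{\sech^4(h+x)+\sech^4(h-x)}2 .
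\]
Then $\frac12<a(h)\le1$. Moreover $a(h)<1$ for $h\neq0$, and $a(h)\to\frac12$ as $|h|\to\infty$. We assume either a high-temperature condition or a strong-field condition. Inequalities between vectors are coordinatewise.
\begin{itemize}
\item[(HT)] With $A=\diag(a(h_i))$, we have $\sum_{n\ge0}(SA)^n\one\le\chi\one$ for some $\chi<\infty$.
\item[(SF)] $L\ge L_0$ and $\min_i|h_i|\ge4K\sqrt{L\log L}$. In this case we set $\chi=2$.
\end{itemize}
Here $L_0$ is an absolute constant, fixed in Section~\ref{s:overlap}. Since $L$ is only an upper bound, it can always be increased to $L_0$. Condition (HT) is a quantitative form of $\rho(SA)<1$. If all row sums of $S$ are at most $r<1$, it holds for every choice of fields with $\chi=1/(1-r)$.

\begin{thm}\label{thm:overlap}
Assume \eqref{eq:ass} and either \textup{(HT)} or \textup{(SF)}. Then \eqref{eq:q} has a unique solution, and for every weight $b$ and every integer $k\ge1$,
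\[
\nu\big((R^b_{12}-b\cdot q)^{2k}\big)\le C\eps^k ,
\]
where $C$ depends only on $k,K,L,\chi$.
\end{thm}

Our main result is the following.

\begin{thm}\label{thm:main}
Assume \eqref{eq:ass} and either \textup{(HT)} or \textup{(SF)}, and let $\theta_i=\sum_jS_{ij}(1-q_j)$. For every $i\in I$ and every integer $k\ge1$,
\begin{equation}\label{eq:main}
\E\Big(\artanh m_i-h_i-\sum_jJ_{ij}m_j+\theta_im_i\Big)^{2k}\le C\eps^k ,
\end{equation}
where $C$ depends only on $k,K,L,\chi$. The same holds with $\sum_jS_{ij}(1-m_j^2)$ in place of $\theta_i$.
\end{thm}

Since $\tanh$ is $1$-Lipschitz, \eqref{eq:main} implies the usual form of the equations. For the MSK model it gives the conclusion of \cite[Theorem 1.2]{Wu} in a larger region.

\begin{cor}\label{cor:msk}
Consider the MSK model, convex or not, with $h_i=h$ for all $i$. Suppose that
\[
\beta<\frac{\beta_c}{\sqrt{a(h)}},\qquad\text{or}\qquad |h|\ge4\sqrt{L\log L}\ \text{ with }\ L=\max\big(L_0,\beta^2\max_{s,t}\Delta^2_{st}\big).
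\]
For large $N$, the system $\mathbf q_s=\E\tanh^2\big(h+\beta\xi\sqrt{(\Delta^2\Lambda_N\mathbf q)_s}\big)$, $s\in\mathscr S$, has a unique solution in $[0,1]^{\mathscr S}$. For all $k\ge1$, $s\in\mathscr S$ and $i\in I_s$,
\[
\E\Big(m_i-\tanh\Big(h+\sum_jJ_{ij}m_j-\beta^2\big(\Delta^2\Lambda_N(\one-\mathbf q)\big)_s\,m_i\Big)\Big)^{2k}\le\frac C{N^k},
\]
with $C$ independent of $N$. In particular, this holds for all $h$ if $\beta<\beta_c$, and for all $h\ne0$ if $\beta=\beta_c$.
\end{cor}

We do not reach the AT line at a given nonzero field. For the SK model, our region is therefore smaller than that of \cite{KN}; as $\beta\to\infty$, the field required by (SF) is asymptotically four times the AT field. However, $\beta_c$ is the best threshold that does not depend on the field, even if one is free to choose the Onsager coefficient.

\begin{prop}\label{prop:sharp}
Consider the MSK couplings with site-dependent fields, and put $L_\beta=\beta^2\max_{s,t}\Delta^2_{st}$. For every $\beta<\beta_c$,
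\begin{equation}\label{eq:unif}
\lim_{N\to\infty}\ \sup_{h\in\mathbb R^I}\ \max_{i}\ \min_{\theta\in[0,L_\beta]}\E\Big(m_i-\tanh\Big(h_i+\sum_jJ_{ij}m_j-\theta m_i\Big)\Big)^2=0 .
\end{equation}
If $\Delta^2_{ss}>0$ for all $s$, then every nonempty interval $(\beta_c,\beta_1)$ contains a $\beta$ at which \eqref{eq:unif} fails.
\end{prop}

Three examples show the scope of the results.

\begin{ex}[Bipartite model]
Let $\Delta^2_{11}=\Delta^2_{22}=0$ and $\Delta^2_{12}=1$. The theorem of \cite{Wu} requires $\beta^2\sqrt{\lambda_1\lambda_2}<1/8$. Corollary~\ref{cor:msk} replaces $1/8$ by $1/a(h)\ge1$, and covers every $\beta$ once $|h|$ is large.
\end{ex}

\begin{ex}[Edwards--Anderson model]
On any finite graph of maximal degree $d\ge2$, put independent couplings $\pm\beta/\sqrt d$ with fair signs on the edges. If $\beta<1$, then for arbitrary fields the left side of \eqref{eq:main} is at most $C(k,\beta)\,d^{-k}$ at every vertex, whatever the size of the graph.
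\end{ex}

\begin{ex}[Star]
Join a site $o$ with field $h\ne0$ to $n$ leaves with zero field, using Gaussian couplings of variance $\eps=1/(2n)$. Then $m_o=\tanh h$ and $m_j=m_o\tanh J_{oj}$. The error in \eqref{eq:main} at $o$ equals $m_o(\theta_o-\sum_jJ_{oj}\tanh J_{oj})$, whose variance is asymptotic to $m_o^2\eps$. So the power of $\eps$ in Theorem~\ref{thm:main} is optimal.
\end{ex}

Our proof starts from a recursion for covariances obtained by conditioning on one spin, as in \cite{ABSY}. The resulting difference of conditional means is odd in one row of couplings, so it can be bounded by a Poincar\'e inequality in that row. This idea appears in \cite{LR}, where it bounds the mean square of two-point functions for Gaussian couplings. It is an $L^2$ argument: the constant in the $L^p$ Poincar\'e inequality grows with $p$, which would shrink the temperature range as $k$ grows. The main new step here is to obtain \emph{all} moments from the $L^2$ recursion. We apply it to tensor powers of $\gs-c$, where $c$ is a smoothed magnetization that hardly depends on any one row. The resulting weak concentration is then improved by Talagrand's cavity method \cite[Chapter~1]{Tal}, as is done for one species in \cite{KN}. The last step, from the cavity field to the TAP equations, follows \cite{Tal,Wu}.

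\section{Proof of main results}

Until the proof of Corollary~\ref{cor:msk}, the constants $C$ depend only on $K,L,\chi$ and the order of the moments involved. The notation $O(\eps^\infty)$ means $O(\eps^M)$ for every $M$. We use without comment that \eqref{eq:ass} gives $\E|J_{ij}|^pe^{t|J_{ij}|}\le CS_{ij}^{p/2}$ for fixed $p,t$.

For $V\subseteq I$, let $Z_{V,y}$, $\la\cdot\ra_{V,y}$ and $\Cov_{V,y}$ refer to the Hamiltonian \eqref{eq:H} restricted to $V$, with fields $(y_k)_{k\in V}$. Spins outside $V$ are set to zero. We omit $y$ when $y=h$, and put $\nu_V=\E\la\cdot\ra_V$. For whichever Gibbs average is in use, write
\[
\bar\gs=\gs-\la\gs\ra,\qquad \bar R^b=\sum_kb_k\bar\gs^1_k\bar\gs^2_k,\qquad \hat R^b_{\ell\ell'}=R^b_{\ell\ell'}-\la R^b_{12}\ra .
\]

There are two main ingredients. The first shows that sizeable fluctuations of an overlap are very unlikely.

\begin{thm}\label{thm:key}
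Let $V\subseteq I$ and let $b$ be a weight.
\begin{itemize}
\item[(i)] Under \textup{(HT)}, $\nu_V\big((\hat R^b_{12})^p\big)\le C\eps^{p/12}$ for every even $p\ge2$.
\item[(ii)] Under \textup{(SF)}, $\nu_V\big(|\hat R^b_{12}|>12L^{-3}\big)\le3\exp(-L^{-3}/\eps)$.
\end{itemize}
\end{thm}

The second says that the cavity field is nearly Gaussian. It takes the place of \cite[Theorem~2.1]{Wu}.

\begin{thm}\label{thm:field}
Assume \textup{(HT)} or \textup{(SF)}. For $i\in I$, even $p\ge2$ and complex $\zeta$ with $|\zeta|\le2$,
\[
\E\Big|\Big\la\exp\Big(\zeta\sum_kJ_{ik}\bar\gs_k\Big)\Big\ra_{I\setminus\{i\}}-e^{\zeta^2\theta_i/2}\Big|^p\le C\eps^{p/2}.
\]
\end{thm}

The left sides in Theorems~\ref{thm:overlap}, \ref{thm:key}(i) and \ref{thm:field} are always at most $C$. In their proofs we may therefore assume that $\eps$ is small. We first record the facts about \eqref{eq:q} that we need. Put $a_i=a(h_i)$ under (HT) and $a_i=8L^{-4}$ under (SF), and let $A=\diag(a_i)$.

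\begin{lem}\label{lem:q}
Assume \textup{(HT)} or \textup{(SF)}.
\begin{itemize}
\item[(a)] For $x\in[0,L]$, both $\E\sech^4(h_i+\sqrt x\xi)$ and $|\varphi_i'(x)|$ are at most $a_i$.
\item[(b)] If $r\ge0$ and $0\le u\le(1+\frac1{2\chi})SAu+r\one$, then $u\le2\chi^2r\one$.
\item[(c)] For each $V$ there is a unique $q^V\in[0,1]^I$ that vanishes outside $V$ and satisfies $q^V_i=\varphi_i((Sq^V)_i)$ for $i\in V$. For $j\in V$ and any weight $b$, we have $\sum_kb_k|q^V_k-q_k^{V\setminus\{j\}}|\le C\eps$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $\mathsf t=\tanh(h_i+\sqrt x\xi)$. Integration by parts gives $\varphi_i'(x)=\E(1-\mathsf t^2)(1-3\mathsf t^2)$, which lies between $-\frac13$ and $\E(1-\mathsf t^2)^2$. The latter is at most $a(h_i)$ by the symmetry of $\xi$. This settles (HT). Under (SF), put $\lambda=K^{-1}\sqrt{(\log L)/L}\le1$. Then
\[
\E(1-\mathsf t^2)\le4e^{-2\lambda|h_i|+2\lambda^2L}\le4L^{-4},
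\]
and $|1-3\mathsf t^2|\le2$.

(b) Under (SF), the row sums of $SA$ are at most $8L^{-3}\le\frac12$. So in both cases $w=\sum_n(SA)^n\one$ satisfies $\one\le w\le\chi\one$ and $SAw=w-\one\le(1-1/\chi)w$. Hence $u_*=\max_iu_i/w_i$ satisfies $u_*\le(1-\frac1{2\chi})u_*+r$.

(c) Existence follows from Brouwer's theorem. If $d$ is the coordinatewise absolute difference of two solutions, then $d\le ASd$ by (a). Applying (b) to $Sd$ gives $Sd=0$, so $d=0$. For $d=|q^V-q^{V\setminus\{j\}}|$ we have $d\le ASd+e_j$, where $e_j$ is the $j$-th basis vector. Thus $Sd\le SA\,Sd+\eps\one$. By (b), $d\le2\chi^2\eps\one+e_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}
We assume (HT) until the proof of part (ii). Given $i\in V$, write $V'=V\setminus\{i\}$ and $g=(J_{ik})_{k\in V'}$.

\begin{lem}\label{lem:step}
Fix the couplings and the fields $y_k$ inside $V'$, and fix a function $G$ of $(\gs_k)_{k\in V'}$ with values in a Euclidean space. Suppose that $y_i-h_i$ is symmetric and independent of $g$. Then, averaging over $g$ and $y_i$,
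\[
\E|\Cov_{V,y}(\gs_i,G)|^2\le(1+C\sqrt\eps)\,a_i\sum_{k\in V'}S_{ik}\,\E|\Cov_{V',y+g}(\gs_k,G)|^2 .
\]
\end{lem}

\begin{proof}
Let $\phi(g)=\la G\ra_{V',y+g}$ and $\psi(g)=\frac12\log(Z_{V',y+g}/Z_{V',y-g})$. Conditioning on $\gs_i$ gives
\[
\Cov_{V,y}(\gs_i,G)=\sech^2(y_i+\psi(g))\,\frac{\phi(g)-\phi(-g)}2 .
\]
The function $\psi$ is odd, and $(g,y_i-h_i)$ has the same law as its negative. Symmetrizing and then using the Efron--Stein inequality, we obtain
\[
\E|\Cov_{V,y}(\gs_i,G)|^2\le a_i\,\E\Big|\frac{\phi(g)-\phi(-g)}2\Big|^2\le a_i\,\E|\phi-\E\phi|^2\le a_i\sum_k\E\Var_{g_k}\phi .
\]
Conditioning on $\gs_k$ shows that $\phi=v_0+v_1\tanh(u+g_k)$, where $v_0,v_1,u$ do not depend on $g_k$. It also shows that $\Cov_{V',y+g}(\gs_k,G)=v_1\sech^2(u+g_k)$. Since $\log\sech^2$ is $2$-Lipschitz,
\begin{align*}
\Var_{g_k}\phi&\le|v_1|^2\sech^4(u)\,\E g_k^2e^{4|g_k|},\\
\E_{g_k}|\Cov_{V',y+g}(\gs_k,G)|^2&\ge|v_1|^2\sech^4(u)\,\E e^{-4|g_k|}.
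\end{align*}
Finally, $\E g_k^2e^{4|g_k|}\le(1+C\sqrt\eps)S_{ik}$ and $\E e^{-4|g_k|}\ge e^{-4\sqrt\eps}$.
\end{proof}

Fix a weight $b$. For the rest of the proof of part (i), $\mathbb R^I$ carries the inner product $(u,v)=\sum_kb_ku_kv_k$, taken modulo null vectors. Tensor powers carry the induced inner product, and $|\cdot|$ denotes the norm. The central moment tensors $\kappa_n=\la\bar\gs^{\otimes n}\ra$ satisfy
\[
|\kappa_n|^2=\la(\bar R^b)^n\ra .
\]
Thus high moments of the overlap are second moments of tensors. We cannot take $G=\bar\gs^{\otimes n}$ in Lemma~\ref{lem:step}, because $\la\gs\ra$ depends on $g$. We use a more stable center instead.

Call $(V,y)$ \emph{admissible} if the variables $y_k-h_k$, $k\in V$, are symmetric, mutually independent, and independent of the couplings inside $V$. In that case $(V',y)$ and $(V',y+g)$ are admissible too. Put $\delta=\eps^{1/6}$. Let $z_k(t)$, $k\in I$, be independent Brownian motions with $\E z_k(t)^2=t\delta^{-2}b_k$, independent of everything else. The \emph{center} of $(V,y)$ is
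\[
c=\E_z\la\gs\ra_{V,y+z(1)} .
\]

\begin{lem}\label{lem:center}
Let $(V,y)$ be admissible and $i\in V$. Let $c,c^0,c^+$ be the centers of $(V,y)$, $(V',y)$, $(V',y+g)$. Then $|c-c^0|^2\le\delta$ and $|c^+-c^0|^2\le\delta$, except with probability $O(\eps^\infty)$.
\end{lem}

\begin{proof}
Write $z=z(1)$, and set
\[
\Gamma_\pm=\log\la e^{\pm g\cdot\gs}\ra_{V',y+z},\qquad \Gamma=\log\frac{\la\cosh(y_i+z_i+g\cdot\gs)\ra_{V',y+z}}{\cosh(y_i+z_i)} .
\]
For $k\in V'$ we have $c_k-c^0_k=\E_z\partial_{z_k}\Gamma$ and $c_k^+-c_k^0=\E_z\partial_{z_k}\Gamma_+$. Gaussian integration by parts and Bessel's inequality give
\[
|c-c^0|^2\le b_i+\delta^2\,\E_z\Gamma^2,\qquad |c^+-c^0|^2\le\delta^2\,\E_z\Gamma_+^2 .
\]
Now $\Gamma$ lies between $\Gamma_-$ and $\Gamma_+$. By Jensen's inequality, $e^{|\Gamma_\pm|}\le\la2\cosh(g\cdot\gs)\ra_{V',y+z}$, and the right side has mean at most $2e^{K^2L/2}$. So every moment of $\E_z\Gamma^2$ and of $\E_z\Gamma_+^2$ is bounded. Since $b_i\le\delta/2$, Markov's inequality finishes the proof.
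\end{proof}

For admissible $(V,y)$ with center $c$, let $F_n=(\gs-c)^{\otimes n}$. Let $\la\cdot\ra_t$ and $\Cov_t$ refer to the fields $y+z(t)$. Define
\[
T_n(i)=\sup\E|\Cov_t(\gs_i,F_n)|^2,\qquad T_n=\max_iT_n(i),\qquad M_n=\sup\E|\la F_n\ra_t|^2 .
\]
The suprema run over $t\in[0,1]$ and all admissible pairs, with $i\in V$ in the first one. They are finite, and $T_0=0$, $M_0=1$.

\begin{lem}\label{lem:rec}
For $n\ge1$, we have $T_n\le C\mathcal E_n$, where $\mathcal E_n=\sum_{l=1}^n\big(\delta^lT_{n-l}+\eps\delta^{l-1}M_{n-l}\big)$.
\end{lem}

\begin{proof}
Fix $(V,y)$, $i$ and $t$, and let $G=(\gs-\gs_ie_i-c^0)^{\otimes n}$. It does not depend on $\gs_i$, $g$, $y_i$ or $z$. So Lemma~\ref{lem:step} applies to it, conditionally, with the fields $y+z(t)$.

First expand $G=((\gs-c)+(c-c^0)-\gs_ie_i)^{\otimes n}$. Each term other than $F_n$ has $l\ge1$ factors of the last two kinds. If $r$ of them equal $-\gs_ie_i$, the covariance of the term with $\gs_i$ has squared norm
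\[
|c-c^0|^{2(l-r)}\,b_i^r\,|\Cov_t(\gs_i,\gs_i^rF_{n-l})|^2 .
\]
For odd $r$ we use the identity
\[
\Cov_t(\gs_i,\gs_iF)=(1-\la\gs_i\ra_t^2)\la F\ra_t-\la\gs_i\ra_t\Cov_t(\gs_i,F).
\]
Since $b_i\le\eps\le\delta$, Lemma~\ref{lem:center} gives $\E|\Cov_t(\gs_i,G-F_n)|^2\le C\mathcal E_n$. The exceptional event is absorbed because all quantities are bounded and $\mathcal E_n\ge\eps\delta^{n-1}$.

Next, in the system on $V'$, expand $G=((\gs-c^+)+(c^+-c^0))^{\otimes n}$. As $(V',y+g)$ is admissible with center $c^+$, the same reasoning gives
\[
\E\big|\Cov_{V',y+g+z(t)}\big(\gs_k,G-(\gs-c^+)^{\otimes n}\big)\big|^2\le C\mathcal E_n\qquad(k\in V').
\]
Combine these two bounds with Lemma~\ref{lem:step}, using $|u+v|^2\le(1+\eta)|u|^2+(1+\eta^{-1})|v|^2$ with $\eta$ small in terms of $\chi$. For small $\eps$ we get
\[
T_n(i)\le\Big(1+\frac1{2\chi}\Big)a_i\sum_kS_{ik}T_n(k)+C\mathcal E_n .
\]
Lemma~\ref{lem:q}(b), applied to $u_i=\sum_kS_{ik}T_n(k)$, gives $u\le C\mathcal E_n\one$. The claim follows.
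\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}(i)]
Let $n=p-1$, which is odd, and let
\[
Y=\max\big(\delta,M_1,M_2^{1/2},\dots,M_n^{1/n}\big).
\]
We will show that $Y=\delta$. Below, $o(\cdot)$ refers to $\eps\to0$ and is uniform once $n,K,L,\chi$ are fixed. By Lemma~\ref{lem:rec} and induction,
\begin{equation}\label{eq:T}
T_l\le C\eps Y^{l-1}\le C\delta^5Y^l\qquad(1\le l\le n).
\end{equation}
Fix an admissible pair. We use twice the elementary inequality
\begin{equation}\label{eq:odd}
(x-x')(x^n-x'^n)\ge2^{1-n}(x-x')^{n+1}\qquad(x,x'\in\mathbb R).
\end{equation}

\emph{Step 1: central moments.} Fix $t$ and let $\mathcal A=\la\bar\gs\otimes F_n\ra_t$. Then $|\mathcal A|^2=\sum_kb_k|\Cov_t(\gs_k,F_n)|^2$. For a vector $u$, apply \eqref{eq:odd} to $x=(u,\gs-c)$ and $x'=\la x\ra_t$, and average over $\gs$. This gives
\[
(\mathcal A,u^{\otimes(n+1)})\ge2^{1-n}(\kappa_{n+1},u^{\otimes(n+1)}).
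\]
Averaging over $u$ distributed as $\bar\gs$ gives $(\mathcal A,\kappa_{n+1})\ge2^{1-n}|\kappa_{n+1}|^2$. Hence $|\kappa_{n+1}|\le2^{n-1}|\mathcal A|$, and
\begin{equation}\label{eq:kappa}
\E\la(\bar R^b)^{n+1}\ra_t=\E|\kappa_{n+1}|^2\le CT_n\le C\delta^4Y^{n+1}.
\end{equation}

\emph{Step 2: the time $t=1$.} Let $v=\la\gs\ra_1-c$ and $W=(\E|v|^{2n})^{1/n}$. Expand $F_l=(v+\bar\gs)^{\otimes l}$. By H\"older's inequality and \eqref{eq:kappa}, for $1\le l\le n$,
\begin{equation}\label{eq:v}
\E|\la F_l\ra_1-v^{\otimes l}|^2\le C\sum_{r=2}^l\E|v|^{2(l-r)}\la(\bar R^b)^r\ra_1=o\big((W+Y)^l\big).
\end{equation}
Let $v'$ be defined like $v$ with an independent copy of $z$. Test $v^{\otimes n}-v'^{\otimes n}$ against the $n$-th tensor power of the unit vector along $v-v'$. By \eqref{eq:odd}, $|v^{\otimes n}-v'^{\otimes n}|\ge2^{1-n}|v-v'|^n$. Since $\E_zv=0$, it follows that
\[
\E_z|v|^{2n}\le\E_{z,z'}|v-v'|^{2n}\le C\Var_z(v^{\otimes n}).
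\]
The center does not depend on $z$, so $\partial_{z_k}\la F_l\ra_t=\Cov_t(\gs_k,F_l)$. The Gaussian Poincar\'e inequality and \eqref{eq:T} give $\E\Var_z\la F_n\ra_1\le\delta^{-2}LT_n=o(Y^n)$. With \eqref{eq:v}, we obtain $W^n=o((W+Y)^n)$, that is, $W=o(Y)$. Using \eqref{eq:v} again,
\[
\E|\la F_l\ra_1|^2=o(Y^l)\qquad(1\le l\le n).
\]

\emph{Step 3: all times.} We have $\partial_{z_k}^2\la F_l\ra_t=-2\la\gs_k\ra_t\Cov_t(\gs_k,F_l)$. By It\^o's formula,
\[
d\la F_l\ra_t=\sum_{k\in V}\Cov_t(\gs_k,F_l)\big(dz_k(t)-\delta^{-2}b_k\la\gs_k\ra_t\,dt\big).
\]
Hence $\E|\la F_l\ra_t-\la F_l\ra_1|^2\le C\delta^{-4}T_l\le C\delta Y^l$. Therefore $M_l=o(Y^l)$ for $1\le l\le n$. For small $\eps$, this forces $Y=\delta$.

Now take $y=h$ and $t=0$. By \eqref{eq:kappa}, $\nu_V((\bar R^b)^p)=\E|\kappa_p|^2\le C\delta^p$. With $u=\la\gs\ra_V$, we have
\[
\hat R^b_{12}=\bar R^b+(u,\bar\gs^1)+(u,\bar\gs^2),\qquad \la(u,\bar\gs)^p\ra_V=(\kappa_p,u^{\otimes p})\le L^{p/2}|\kappa_p| .
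\]
So $\nu_V((\hat R^b_{12})^p)\le C\delta^{p/2}=C\eps^{p/12}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}(ii)]
Flipping a spin in all replicas, together with its couplings and its field, preserves the overlaps and the law of the couplings. So we may assume that all $h_i>0$. For $B\subseteq V$, let $g_k=\sum_{i\in B}J_{ik}$ and $\Xi=\log(Z_{V\setminus B,h-g}/Z_{V\setminus B,h+g})$. Compare the configurations equal to $-1$ on $B$ with those equal to $+1$ on $B$. For $\lambda\in[0,1]$ this gives
\[
\la\one\{\gs\equiv-1\text{ on }B\}\ra_V\le\min\big(1,e^{\Xi-2\sum_{i\in B}h_i}\big)\le e^{\lambda\Xi-2\lambda\sum_{i\in B}h_i}.
\]
As a function of the couplings between $B$ and $V\setminus B$, the variable $\Xi$ is odd, and it is $2$-Lipschitz in each of them. Fix the other couplings and reveal these one at a time. By symmetrization, the martingale difference belonging to $J_{ik}$ has conditional Laplace transform at most $\E\cosh(2\lambda(J_{ik}-J'_{ik}))\le e^{4K^2S_{ik}\lambda^2}$, where $J'_{ik}$ is an independent copy. Thus $\E e^{\lambda\Xi}\le e^{4K^2L|B|\lambda^2}$. The choice $\lambda=K^{-1}\sqrt{(\log L)/L}$ yields
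\[
\nu_V(\gs\equiv-1\text{ on }B)\le L^{-4|B|}.
\]

Let $U(\gs)=\sum_{k\in V}b_k\one\{\gs_k=-1\}$. Expand $e^{U/\eps}$ as a product over $k$, and use $e^x-1\le2x$ on $[0,1]$. Then
\[
\E e^{\la U\ra_V/\eps}\le\nu_V(e^{U/\eps})\le\prod_k(1+2L^{-4}b_k/\eps)\le e^{2L^{-3}/\eps}.
\]
So each of $U(\gs^1)$, $U(\gs^2)$ and $\la U\ra_V$ exceeds $3L^{-3}$ with probability at most $e^{-L^{-3}/\eps}$. It remains to note that $0\le\sum_{k\in V}b_k-R^b_{12}\le2U(\gs^1)+2U(\gs^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overlap}}\label{s:overlap}
Fix an even $p\ge2$ and let $p^*=p/(p-1)$. Given $j\in V$, we now write $V'=V\setminus\{j\}$, $g=(J_{jk})_{k\in V'}$ and $\tau^\ell=\gs_j^\ell$. We also put
\[
Q=\la R^{S_j}_{12}\ra_{V'}\in[0,L],\qquad \hat R_{\ell\ell'}=R^{S_j}_{\ell\ell'}-Q .
\]
Let $\tilde g$ have independent centered Gaussian entries with the same variances as $g$, and let $\tilde g$ and $\xi$ be independent of each other and of the couplings. For $t\in[0,1]$, define $\nu_t$ like $\nu_V$, but with the field $g\cdot\gs$ acting on $\gs_j$ replaced by $\sqrt t\,\tilde g\cdot\gs+\sqrt{(1-t)Q}\,\xi$. Write $\nu_t'$ for its derivative in $t$. Norms $\|\cdot\|$ are taken under $\nu_{V'}$.

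\begin{lem}\label{lem:cavity}
There is an absolute constant $C_*\ge1$ with the following property. Suppose that $\delta_0\le1$ and $\nu_{V'}(|\hat R_{12}|>\delta_0)=O(\eps^\infty)$. Let $n\le4$. Let $f$ be a function of $n$ replicas on $V'$ with $|f|\le C$, and let $\omega$ be a function of $\tau^1,\dots,\tau^n$ with $|\omega|\le4$. Then
\[
|\nu_V(f\omega)-\nu_0(f\omega)-\nu_0'(f\omega)|\le\big(C_*\delta_0\|\hat R_{12}\|_p+C\sqrt\eps\big)\|f\|_{p^*}+O(\eps^\infty).
\]
\end{lem}

\begin{proof}
We first replace $g$ by $\tilde g$ one entry at a time, by Lindeberg's method. The third derivative of $\la f\omega\ra_V$ in $g_k$ is bounded by $C\la|f|\ra_V$. This is at most $e^{8|g_k|}$ times its value at $g_k=0$. The marginal of $\la\cdot\ra_V$ on $V'$ has density at most $e^{|g\cdot\gs|}\la e^{|g\cdot\gs|}\ra_{V'}$ with respect to $\la\cdot\ra_{V'}$. Hence $\E_g\la|f|\ra_V\le C\la|f|\ra_{V'}$ for every intermediate row, also with one entry set to zero. Since $\sum_kS_{jk}^{3/2}\le L\sqrt\eps$, Taylor's formula gives
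\[
|\nu_V(f\omega)-\nu_1(f\omega)|\le C\sqrt\eps\,\|f\|_1 .
\]

Let $G$ be a function of $n'$ replicas, possibly depending on the couplings inside $V'$, and put $D_{\ell\ell'}=\tau^\ell\tau^{\ell'}\hat R_{\ell\ell'}$. Integration by parts in $\tilde g$ and $\xi$, as in \cite[Section~1.6]{Tal}, gives
\begin{equation}\label{eq:der}
\nu_t'(G)=\sum_{\ell<\ell'\le n'}\nu_t(GD_{\ell\ell'})-n'\sum_{\ell\le n'}\nu_t(GD_{\ell,n'+1})+\binom{n'+1}2\nu_t(GD_{n'+1,n'+2}).
\end{equation}
The absolute values of the coefficients sum to $2n'^2$. As $|\hat R_{\ell\ell'}|\le2L$, Gr\"onwall's inequality gives $\nu_t(G)\le C\nu_0(G)$ for $G\ge0$. In particular, $\nu_t(|\hat R_{12}|>\delta_0)=O(\eps^\infty)$.

Inserting this in \eqref{eq:der}, we get $\nu_t'(G)\le2n'^2\nu_t(G)+O(\eps^\infty)$ for $0\le G\le C$. Therefore
\[
\nu_t(G)\le e^{2n'^2}\nu_0(G)+O(\eps^\infty).
\]
By \eqref{eq:der} used twice, $|\nu_t''(f\omega)|$ is at most an absolute constant times the largest of the terms $\nu_t(|f\hat R_{\ell_1\ell_2}\hat R_{\ell_3\ell_4}|)$, which involve at most eight replicas. Each such term is at most
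\[
\delta_0\,\nu_t(|f\hat R_{\ell_1\ell_2}|)+O(\eps^\infty)\le e^{128}\delta_0\|f\|_{p^*}\|\hat R_{12}\|_p+O(\eps^\infty).
\]
Taylor's formula in $t$ completes the proof.
\end{proof}

Set $\delta_0=(24C_*\chi^4L^2)^{-1}$ and $L_0=4608\,C_*$. Under (SF) we then have $12L^{-3}\le\delta_0$. So Theorem~\ref{thm:key} verifies the hypothesis of Lemma~\ref{lem:cavity} under either condition, uniformly in $V$ and $j$.

In the system on $V$, consider
\[
O_1^b=R^b_{13}-R^b_{14}-R^b_{23}+R^b_{24},\qquad O_2^b=R^b_{13}-R^b_{23},\qquad O_3^b=R^b_{12}-b\cdot q^V .
\]
Then $O_r^b=\sum_{j\in V}b_j\omega_{r,j}$, where, with $\tau^\ell=\gs^\ell_j$,
\[
\omega_{1,j}=(\tau^1-\tau^2)(\tau^3-\tau^4),\qquad\omega_{2,j}=(\tau^1-\tau^2)\tau^3,\qquad\omega_{3,j}=\tau^1\tau^2-q_j^V .
\]
Put
\[
x_r(b)=\max_V\nu_V\big((O^b_r)^p\big)^{1/p},\qquad \bar x_r=\max_jx_r(S_j).
\]
We will prove that $x_3(b)\le C\sqrt\eps$. By Jensen's inequality and the triangle inequality,
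\[
\|\hat R_{12}\|_p\le\|R^{S_j}_{12}-R^{S_j}_{34}\|_p\le2\bar x_2 .
\]

Under $\nu_0$, given the disorder, the $\tau^\ell$ are independent of each other and of the other spins. Their mean is $\mathsf t=\tanh(h_j+\sqrt Q\xi)$. Let $f$ depend on four, three or two replicas on $V'$, according as $r=1,2$ or $3$. Then $\nu_0(f\omega_{1,j})=\nu_0(f\omega_{2,j})=0$. In \eqref{eq:der}, only the pairs $13,14,23,24$ contribute for $r=1,2$, and we find
\begin{align*}
\nu_0'(f\omega_{1,j})&=\nu_{V'}\big(f\,\E_\xi[(1-\mathsf t^2)^2]\,O_1^{S_j}\big),\\
\nu_0'(f\omega_{2,j})&=\nu_{V'}\big(f\,\E_\xi[1-\mathsf t^2]\,O_2^{S_j}\big)-3\nu_{V'}\big(f\,\E_\xi[\mathsf t^2(1-\mathsf t^2)]\,(O_2^{S_j}-O_1^{S_j})\big)\\
&=\nu_{V'}\big(f\varphi_j'(Q)\,O_2^{S_j}\big)+3\nu_{V'}\big(f\,\E_\xi[\mathsf t^2(1-\mathsf t^2)]\,O_1^{S_j}\big).
\end{align*}
For $r=3$ we have $|\nu_0'(f\omega_{3,j})|\le C\bar x_2\|f\|_{p^*}$ and $\nu_0(f\omega_{3,j})=\nu_{V'}(f(\varphi_j(Q)-q^V_j))$. By Lemma~\ref{lem:q},
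\[
|\varphi_j(Q)-q_j^V|\le a_j|Q-S_j\cdot q^V|\le a_j\big|\la R_{12}^{S_j}-S_j\cdot q^{V'}\ra_{V'}\big|+C\eps .
\]
Put $\gamma_1=0$, $\gamma_2=\bar x_1$ and $\gamma_3=C\bar x_2$. Lemmas~\ref{lem:q}(a) and \ref{lem:cavity} now give, in all three cases,
\begin{equation}\label{eq:lin}
|\nu_V(f\omega_{r,j})|\le\big(a_jx_r(S_j)+\gamma_r+2C_*\delta_0\bar x_2+C\sqrt\eps\big)\|f\|_{p^*}+O(\eps^\infty).
\end{equation}

Let $V$ attain $x=x_r(b)$, so that
\[
x^p=\sum_{j\in V}b_j\,\nu_V\big(\omega_{r,j}(O_r^b)^{p-1}\big).
\]
In the $j$-th term, replace $O_r^b$ by its version for $V\setminus\{j\}$. The two versions differ by at most $C\eps$, by Lemma~\ref{lem:q}(c). So the total error is at most $C\eps(x+\eps)^{p-2}$. The $(p-1)$-st power $f$ of the new version satisfies $\|f\|_{p^*}\le x^{p-1}$. If $x\ge\sqrt\eps$, we apply \eqref{eq:lin} and divide by $x^{p-1}$ to get
\begin{equation}\label{eq:x}
x_r(b)\le\sum_jb_ja_jx_r(S_j)+L\gamma_r+2C_*L\delta_0\bar x_2+C\sqrt\eps .
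\end{equation}
This also holds trivially if $x<\sqrt\eps$.

Take $b=S_i$, $i\in I$. Lemma~\ref{lem:q}(b) gives
\[
\bar x_r\le2\chi^2\big(L\gamma_r+2C_*L\delta_0\bar x_2\big)+C\sqrt\eps .
\]
The cases $r=1,2$ together yield
\[
\bar x_2\le12C_*\chi^4L^2\delta_0\,\bar x_2+C\sqrt\eps=\tfrac12\bar x_2+C\sqrt\eps .
\]
So $\bar x_2\le C\sqrt\eps$, and then $\bar x_3\le C\sqrt\eps$. By \eqref{eq:x}, $x_3(b)\le C\sqrt\eps$ for every weight $b$. This proves Theorem~\ref{thm:overlap}, and also its analogue for every subsystem $V$ with $q^V$ in place of $q$.\qed

\subsection{Proof of Theorem~\ref{thm:field}}
In this subsection, $\la\cdot\ra$ and $\nu$ refer to $I\setminus\{i\}$. Write $g_k=J_{ik}$, $s_k=S_{ik}$, $\bar R=\bar R^{S_i}$ and $\Phi_0=e^{\zeta^2\theta_i/2}$. By the previous subsection and Lemma~\ref{lem:q}(c), $R^{S_i}_{12}-S_i\cdot q$ is $O(\sqrt\eps)$ in $L^p(\nu)$. By Jensen's inequality, so are $\bar R$ and
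\[
\sum_ks_k\bar\gs_k^2-\theta_i=-2\sum_ks_k(\gs_k\la\gs_k\ra-q_k)+\sum_ks_k(\la\gs_k\ra^2-q_k).
\]
Put $\phi_k(\gs_k)=\E_ge^{\zeta g_k\bar\gs_k}$ and $\Phi(\gs)=\prod_k\phi_k(\gs_k)$. Since $g_k$ is symmetric, $\phi_k=1+\frac12\zeta^2s_k\bar\gs_k^2+O(s_k^2)$. Hence
\begin{equation}\label{eq:Phi}
\nu(|\Phi-\Phi_0|^p)+\nu(\bar R^p)\le C\eps^{p/2}.
\end{equation}

Now fix the couplings inside $I\setminus\{i\}$, and let $\|\cdot\|_p$ be the norm over $g$. Since $\gs_k$ takes two values, we can write
\[
e^{\zeta g_k\bar\gs_k}=\phi_k(\gs_k)(1+\alpha_k+\gamma_k\bar\gs_k),
\]
where $\alpha_k,\gamma_k$ are centered functions of $g_k$. For both values of $\gs_k$, the ratio $e^{\zeta g_k\bar\gs_k}/\phi_k$ differs from $1+\zeta g_k\bar\gs_k$ by $O(s_k)$ in $L^p$. So $\|\alpha_k\|_p\le Cs_k$ and $\|\gamma_k\|_p\le C\sqrt{s_k}$.

We use the martingale inequality of Ricard and Xu \cite{RX}. For $p\ge2$ and complex random variables with $\E[D\mid X]=0$, it states that $\|X+D\|_p^2\le\|X\|_p^2+(p-1)\|D\|_p^2$. If $P_0,P_1,P_2$ depend only on the entries of $g$ other than $g_k$, it gives
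\[
\|P_0+\alpha_kP_1+\gamma_kP_2\|_p^2\le\|P_0\|_p^2+C_1s_k^2\|P_1\|_p^2+C_1s_k\|P_2\|_p^2
\]
for a constant $C_1$. Apply this for each $k$ in turn. With the sum running over disjoint sets $B,B'$ that are not both empty,
\[
\|\la e^{\zeta g\cdot\bar\gs}\ra-\Phi_0\|_p^2\le|\la\Phi\ra-\Phi_0|^2+\sum_{B,B'}\prod_{k\in B}(C_1s_k^2)\prod_{k\in B'}(C_1s_k)\,\Big|\Big\la\Phi\prod_{k\in B'}\bar\gs_k\Big\ra\Big|^2 .
\]
The sum equals
\[
\Big\la\Phi(\gs^1)\overline{\Phi(\gs^2)}\Big(\prod_k\big(1+C_1s_k^2+C_1s_k\bar\gs^1_k\bar\gs^2_k\big)-1\Big)\Big\ra .
\]
The expression in the large parentheses is $C_1\bar R+O(\bar R^2+\eps)$, and $|\Phi|\le C$. The linear term satisfies
\[
\la\Phi(\gs^1)\overline{\Phi(\gs^2)}\bar R\ra=\sum_ks_k|\la(\Phi-\Phi_0)\bar\gs_k\ra|^2\le L\la|\Phi-\Phi_0|^2\ra .
\]
Altogether,
\[
\|\la e^{\zeta g\cdot\bar\gs}\ra-\Phi_0\|_p^2\le C\la|\Phi-\Phi_0|^2+\bar R^2\ra+C\eps .
\]
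Raise this to the power $p/2$, take the expectation, and use \eqref{eq:Phi}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\la\cdot\ra'=\la\cdot\ra_{I\setminus\{i\}}$, and put
\[
X=\sum_kJ_{ik}(\gs_k-\la\gs_k\ra'),\qquad u=h_i+\sum_kJ_{ik}\la\gs_k\ra',\qquad \mathcal N_\pm=\la e^{\pm X}\ra',\qquad \mathcal D_\pm=\la Xe^{\pm X}\ra' .
\]
Apply Theorem~\ref{thm:field} at $\zeta=\pm1$. Apply it also on the unit circles around these points, together with Cauchy's formula for the derivative in $\zeta$. We obtain, in $L^{2k}$,
\begin{equation}\label{eq:ND}
\mathcal N_\pm=e^{\theta_i/2}+O(\sqrt\eps),\qquad \mathcal D_\pm=\pm\theta_ie^{\theta_i/2}+O(\sqrt\eps).
\end{equation}
Summing over $\gs_i$ gives the exact identities
\begin{gather*}
\artanh m_i-u=\tfrac12(\log\mathcal N_+-\log\mathcal N_-),\\
h_i+\sum_jJ_{ij}m_j-\theta_im_i-u=\frac{e^u(\mathcal D_+-\theta_i\mathcal N_+)+e^{-u}(\mathcal D_-+\theta_i\mathcal N_-)}{e^u\mathcal N_++e^{-u}\mathcal N_-}.
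\end{gather*}
By Jensen's inequality, $\mathcal N_\pm\ge1$. So the error in \eqref{eq:main} is at most
\[
\tfrac12|\mathcal N_+-\mathcal N_-|+|\mathcal D_+-\theta_i\mathcal N_+|+|\mathcal D_-+\theta_i\mathcal N_-|
\]
in absolute value, and \eqref{eq:ND} proves \eqref{eq:main}. The last assertion of the theorem follows from Theorem~\ref{thm:overlap}, because $\sum_jS_{ij}m_j^2=\la R_{12}^{S_i}\ra$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:msk}]
For large $N$, \eqref{eq:ass} holds with $K=1$, the stated $L$, and $\eps=L/N$. Let $\tilde S_{ij}=\beta^2\Delta^2_{st}/N$ for all $i\in I_s$ and $j\in I_t$, including $i=j$. Then $S\le\tilde S$ entrywise. On vectors that are constant on each species, $\tilde S$ acts as $\beta^2\Delta^2\Lambda_N$. If $a(h)\beta^2\rho(\Delta^2\Lambda)<1$, it follows that (HT) holds for large $N$ with $\chi$ independent of $N$. The other hypothesis of the corollary is (SF).

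In both cases $\rho(A\tilde S)<1$, so $\mathbf q$ exists and is unique as in Lemma~\ref{lem:q}(c). Regard $\mathbf q$ as a vector indexed by $I$, and let $d=|q-\mathbf q|$. Then $d\le ASd+\eps\one$, and Lemma~\ref{lem:q}(b) gives $d\le C\eps\one$. Hence $\theta_i$ differs from $\beta^2(\Delta^2\Lambda_N(\one-\mathbf q))_s$ by $O(1/N)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
If $\beta<\beta_c$, the preceding proof shows that (HT) holds for large $N$ and all fields, with one value of $\chi$. So \eqref{eq:unif} follows from Theorem~\ref{thm:main}.

Let $\mathcal C_{ij}=\la\gs_i\gs_j\ra$ at zero field. We claim that \eqref{eq:unif}, at any $\beta$, implies
\begin{equation}\label{eq:para}
\max_{i\ne j}\E\,\mathcal C_{ij}^2\to0 .
\end{equation}
Let $i,j$ attain the maximum, and write $\mathcal C=\mathcal C_{ij}$. For $r\in\{\frac13,\frac23\}$, take the field $\artanh(r)\,e_j$. By spin-flip symmetry, $m_k=r\,\mathcal C_{kj}$ for all $k$. Since $|m_i|\le\frac23$, \eqref{eq:unif} gives numbers $\theta_N(r)\in[0,L_\beta]$ such that
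\[
r^{-1}\artanh(r\mathcal C)+\theta_N(r)\,\mathcal C-\sum_kJ_{ik}\mathcal C_{kj}\to0\quad\text{in probability.}
\]
Consider any subsequence along which both $\theta_N(r)$ converge and $\mathcal C$ converges in law. Subtract the two relations. We see that the limit law is supported on the set
\[
\mathcal Z=\big\{x\in[-1,1]:\tfrac32\artanh(\tfrac23x)-3\artanh(\tfrac13x)=\kappa x\big\}
\]
for some constant $\kappa$. This set is symmetric, and it is finite by analyticity.

Choose a smooth odd function $\psi$ that is identically equal to $x$ in a neighborhood of each $x\in\mathcal Z$. The variable $\mathcal C$ is odd in the row $(J_{ik})_k$, and $|\partial\mathcal C/\partial J_{ik}|\le1$. The Gaussian Poincar\'e inequality in this row gives
\[
\E\psi(\mathcal C)^2\le L_\beta\,\E\psi'(\mathcal C)^2\to0 .
\]
So the limit law is the point mass at $0$. This proves \eqref{eq:para}.

Suppose now that \eqref{eq:unif} holds throughout $(\beta_c,\beta_1)$. Let $Z_N$ be the zero-field partition function. Integration by parts gives
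\[
\frac d{d\beta}\,\frac{\log\E Z_N-\E\log Z_N}N=\frac1{\beta N}\sum_{i<j}S_{ij}\,\E\,\mathcal C_{ij}^2 .
\]
The right side is bounded on $(0,\beta_1)$. By \eqref{eq:para}, it tends to zero there except possibly at $\beta_c$. Hence at $\beta_1$ the quenched and annealed free energies have the same limit.

Add independent centered Gaussian diagonal terms to $H$, so that its law is invariant under rotations within each species. On the cube this adds only a centered constant. Average over these rotations and use Jensen's inequality. With normalized reference measures, the Ising free energy is then at most that of the model on the product of spheres, one for each species. So the spherical free energy also converges to its annealed value at $\beta_1$.

The spherical model has limiting mixture $P(x)=\frac12x^\top\Lambda\Delta^2\Lambda x$. Subag \cite[Proposition~2]{Sub} proved the following. Suppose that $P>0$ on $[0,1]^{\mathscr S}\setminus\{0\}$, and that the Hessian at $0$ of $\frac12\sum_s\lambda_s\log(1-x_s^2)+\beta^2P(x)$ has a nonnegative eigenvalue. Then the spherical free energy does not converge to its annealed value at any inverse temperature larger than $\beta$. Here the first assumption holds because all $\Delta^2_{ss}>0$. The Hessian is $\beta^2\Lambda\Delta^2\Lambda-\Lambda$, which is singular at $\beta=\beta_c$. Since $\beta_1>\beta_c$, we have a contradiction.\qed

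\end{document}
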